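# Quantum streaming algorithms for spectral sums, with the optimal number of passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which spectral sums $\mathrm{Tr}[f(A)]$ a small quantum computer can estimate when the $n\times n$ matrix $A$ arrives as a classical stream of rank-one updates in adversarial order, with no QRAM and no block-encoding. Consider $r$ passes and additive error $\epsilon n$. If $f$ is a polynomial of degree less than $6r$, then $O(\log n)$ qubits suffice for every fixed $\epsilon$. For every other continuous $f$, some fixed $\epsilon$ requires $\Omega(n^{1/3})$ qubits. A classical algorithm needs $\Omega(n^{1/3}/r)$ bits unless $f$ is a polynomial of degree at most two, so all remaining spectral sums admit an unconditional exponential advantage in space. The advantage holds in a single pass for the log-determinant of well-conditioned matrices, for the Schatten $6$-, $8$- and $10$-norms, and for counting $4$-cycles in bounded-degree graphs. We also find the number of passes needed for the log-determinant and the trace of the inverse, including the leading constant.

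## 1 Introduction

The log-determinant, the trace of the inverse, the von Neumann entropy and the Schatten norms are all obtained by summing a function over a spectrum.

**Definition 1 (Spectral sum).** For a symmetric $A\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, the spectral sum of $f$ is $\mathrm{Tr}[f(A)]=\sum_jf(\lambda_j)$.

Luongo and Shao [1] estimate these quantities with quantum circuits that run a Hadamard test on a maximally entangled state. Their algorithms assume a block-encoding of $A$. For general classical data, building one means reading the whole matrix and storing it in a quantum-accessible memory. The processor is small, but the machine is as large as its input. For succinctly described matrices, the speedup can be dequantized in some regimes and rests on complexity assumptions in others [2].

We ask what remains when the large memory is removed, so that the processor only sees the data go by a few times. The answer is exact: a quantum computer of logarithmic size gains six spectral moments with each additional pass, and no more. A classical computer of that size never gets past the second moment.

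### 1.1 Main results

Throughout, an $\epsilon$-estimate of a spectral sum has additive error at most $\epsilon n$ with probability at least $2/3$. This is the guarantee of the trace estimation routine of [1].

**Classification of spectral sums.**

**Theorem (Informal, see Theorem 6).** *Let the rows of $X$ be streamed, let $A=X^TX\preceq I$, and fix a continuous $f$ and a number of passes $r$.*

| $f$ | quantum space | classical space |
|---|---|---|
| polynomial of degree at most $2$ | $O(\log n)$ | $O(\log n)$ |
| polynomial of degree $3,\dots,6r-1$ | $O(\log n)$ | $\Omega(n^{1/3})$ |
| any other function | $\Omega(n^{1/3})$ | $\Omega(n^{1/3})$ |

*The upper bounds hold for every fixed $\epsilon>0$, and the lower bounds for some fixed $\epsilon>0$.*

Our main contribution is the quantum column. The classical upper bound is known [5], and the classical lower bound is a short deduction from the product mixing theorem of [20].

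**Log-determinant and trace of the inverse.** The conclusions of [1] ask whether quantum algorithms can have the mild dependence on the condition number that polynomial approximation gives classically. For the number of passes they can, and we find the exact rate.

**Theorem (Informal, see Corollary 7).** *Fix a condition number $\kappa>1$ and let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. As $\epsilon\to0$, the number of passes needed for either problem with $O_{\kappa,\epsilon}(\log n)$ qubits is*
$$(1+o(1))\,\frac{\ln(1/\epsilon)}{6\ln(1/\rho)}.$$

For large $\kappa$ this is about $\frac{\sqrt\kappa}{12}\ln\frac1\epsilon$. For $\kappa=9$ and $\epsilon=1/20$, one pass and $O(\log n)$ qubits suffice for the log-determinant, whereas a classical $r$-pass algorithm needs $\Omega(n^{1/3}/r)$ bits.

**Schatten norms and graphs.** For even $p$, the Schatten $p$-norm of a well-conditioned matrix takes exactly $\lfloor p/12\rfloor+1$ passes in logarithmic quantum space (Corollary 8). The number of $4$-cycles in a bounded-degree graph can be estimated in one pass with $O(\log n)$ qubits, against $\Omega(\sqrt n)$ bits classically (Corollary 9).

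### 1.2 Preliminaries and notation

**Definition 2 (Matrix stream).** A stream is a sequence of $m\le\mathrm{poly}(n)$ updates $(\sigma_t,a_t)\in\{\pm1\}\times\mathbb R^n$ with $\sum_ta_ta_t^T\preceq I$. It describes the matrix $A=\sum_t\sigma_ta_ta_t^T$. The stream is *positive* if every $\sigma_t=1$.

For a positive stream the condition says only that $\|A\|\le1$. This covers covariance matrices given by data points and scaled Laplacians given by edges. The definition also covers symmetric matrices given entry by entry, if their absolute row sums are at most $1$. An off-diagonal entry $x$ at $\{i,j\}$ becomes the two updates $(\pm\,\mathrm{sgn}\,x,\ \sqrt{|x|/2}\,(e_i\pm e_j))$.

An $r$-pass algorithm sees the stream $r$ times in the same order. Its space $s$ counts both qubits and classical bits. The current update is available read-only while it is processed. Our algorithm scans it once forwards and once backwards, which is no extra assumption when it has $O(1)$ nonzero entries. Our lower bounds allow an arbitrary operation on the memory, depending on the pass, the position and the whole update. We suppress the rounding of real numbers to $O(\log n)$ bits.

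We write $\tau(M)=\mathrm{Tr}[M]/n$ and $|M|_p=n^{-1/p}\|M\|_p$, where $\|\cdot\|_p$ is the Schatten norm. For $n\times n$ matrices, Hölder's inequality gives $|\tau(M_1\cdots M_u)|\le\prod_i|M_i|_{p_i}$ whenever $\sum_i1/p_i\le1$. Transposition does not include complex conjugation. The state $|\Phi\rangle=n^{-1/2}\sum_i|i,i\rangle$ satisfies $\langle\Phi|M\otimes N|\Phi\rangle=\tau(MN^T)$.

## 2 Quantum algorithm for traces of powers

### 2.1 Previous works

Classical streaming algorithms for spectral sums were studied in [3, 4]. The closest result is by Braverman, Krauthgamer, Krishnan and Sinoff [5]. They estimate even Schatten $p$-norms in $\lfloor p/4\rfloor+1$ passes with a number of words independent of $n$. They need no spectral promise, but both rows and columns must be sparse.

Quantum space advantages are known for hidden matching [6], triangle counting [7], maximum directed cut [8], Shannon entropy [9] and quadratic forms of Laplacians [11]. Zhao et al. [10] obtain exponential advantages from random samples by accumulating one small rotation per sample. We also apply one rotation per update. Hadamard tests for traces of products appear in communication complexity in [12, 13].

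With many passes, one could simulate $e^{i\theta A}$ by a product formula and proceed as in [1]. The difficulty lies in using the minimum number. One pass gives only a time-ordered product, which depends on the adversary's ordering. We use the higher-order terms of this product, and combine them so that the ordering cancels exactly.

### 2.2 Quantum algorithm

Let $b_t=a_t$ if $\sigma_t=1$ and $b_t=ia_t$ otherwise, and let $B$ have rows $b_t^T$. Then $A=B^TB$ and $\|B\|\le1$. Write
$$G=BB^T=L+L^T,$$
where $L$ is lower triangular, so that $L_{tt}=\sigma_t\|a_t\|^2/2$. For $j\ge1$ define the *ordered powers* $S_j=B^TL^{j-1}B$. For real $\theta$ define
$$C_t(\theta)=I+\frac{i\theta\,\sigma_ta_ta_t^T}{1-i\theta L_{tt}},\qquad U(\theta)=C_m(\theta)\cdots C_1(\theta).$$
The gate $C_t(\theta)$ multiplies $a_t$ by the phase $(1+i\theta L_{tt})/(1-i\theta L_{tt})$ and fixes its orthogonal complement. Hence $U(\theta)$ is a unitary that can be applied in one pass, and $\overline{U(\theta)}=U(-\theta)$.

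The algorithm rests on an identity proved in Lemma A.2. For $k<6r$,
$$\mathrm{Tr}[A^k]=c_0\,\mathrm{Tr}[L^k]+\sum\pm\,\mathrm{Tr}[W_1W_2^TW_3W_4^T].\tag{1}$$
The sum has at most $8^k$ terms, and $|c_0|\le8^k$. Each $W_i$ is a possibly empty product of at most $r$ ordered powers, and the indices in each term add up to $k$. For example, $A=S_1$ and $A^2=S_2+S_2^T$ give
$$\mathrm{Tr}[A^5]=\mathrm{Tr}[S_2S_1^TS_1S_1^T]+\mathrm{Tr}[S_1S_2^TS_1S_1^T].$$

Lemma A.3 supplies complex measures $\nu_j$, depending on a truncation order $J$, for which $\widetilde S_j=\int U(\theta)\,d\nu_j(\theta)$ approximates $S_j$. Substitute $\widetilde S_j$ for $S_j$ in the sum in (1) and divide by $n$. The result has the form
$$\Lambda\;\mathbb E\big[\omega\,\tau(V_1V_2^TV_3V_4^T)\big].\tag{2}$$
Here $\Lambda$ is the total absolute weight, $\omega$ is a random phase, and each $V_i$ is a product of at most $r$ unitaries $U(\theta)$ with random angles. The distribution of the phase and the angles does not depend on the stream.

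**Theorem 3 (Algorithm for traces of powers).** *Let $1\le k<6r$ and $\epsilon\in(0,1/2]$. On every stream, Algorithm 1 returns an $\epsilon$-estimate of $\mathrm{Tr}[A^k]$ in $r$ passes, using $\epsilon^{-2}(2k\log_2(1/\epsilon))^{O(k)}\log n$ qubits.*

> **Algorithm 1.**
> **Input:** a stream, and parameters $k,r,\epsilon$. **Output:** an estimate of $\mathrm{Tr}[A^k]$.
>
> Run $\lceil12\Lambda^2/\epsilon^2\rceil$ independent copies of steps 1–3 in parallel.
> 1. Sample $\omega$ and the angles in (2). Prepare $|+\rangle|\Phi\rangle$.
> 2. Apply $V_1\otimes V_2$ if the control is $|0\rangle$ and $\overline{V_4}\otimes\overline{V_3}$ if it is $|1\rangle$. Each pass supplies one factor of each of the four products.
> 3. Multiply the $|0\rangle$ branch by $\omega$ and measure the control in the $\pm$ basis.
>
> In the first pass, also compute $\mathrm{Tr}[L^k]=\sum_tL_{tt}^k$. Return $c_0\mathrm{Tr}[L^k]+n\Lambda\bar w$, where $\bar w$ is the mean of the $\pm1$ outcomes.

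*Proof.* Let $C_0$ be the absolute constant of Lemma A.3, let $J>k$, and put $M=12C_0J^3$. That lemma gives, for $1\le j\le k$,
$$\|\nu_j\|\le M^j,\qquad|S_j|_{3k}\le M^j,\qquad|\widetilde S_j-S_j|_{3/2}\le2^{-J}M^j.$$
In particular $\|\widetilde S_j\|\le M^j$ and $\Lambda\le(8M)^k$.

A term of (1) has at most $k$ factors. Replace them by their approximations one at a time. Since $\frac23+\frac{k-1}{3k}\le1$, Hölder's inequality shows that each replacement changes the normalized trace by at most $2^{-J}M^k$. So (2) is within $k2^{-J}(8M)^k$ of the real number $\tau(A^k)-c_0\tau(L^k)$. This is at most $\epsilon/2$ when $J=\lceil Ck^2\log_2(1/\epsilon)\rceil$ for a large constant $C$.

The overlap of the two branches in step 2 is
$$\langle\Phi|V_4^TV_1\otimes V_3^TV_2|\Phi\rangle=\tau(V_1V_2^TV_3V_4^T).$$
Thus $\Lambda\bar w$ has expectation equal to the real part of (2), and variance at most $\epsilon^2/12$. Chebyshev's inequality proves correctness.

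It remains to implement $C_t(\theta)$. A forward scan of $a_t$ applies Givens rotations that gather it onto its last nonzero coordinate. We apply the phase there and undo the rotations in a backward scan. The rotation angles depend only on the current entry and a running sum of squares. Each copy therefore uses $O(\log n)$ space, apart from its sampled parameters, and a number of gates nearly linear in the number of nonzero entries read. Multiplying by the number of copies gives the bound. ∎

## 3 Lower bounds

Let $[c-h,c+h]\subseteq[0,1]$ with $h>0$, and define
$$\Delta_kf(c,h)=\sum_{j=0}^{2k-1}(-1)^jf\big(c+h\cos(\pi j/k)\big).$$
Let $Z$ be the adjacency matrix of a $k$-cycle with signed edges. The eigenvalues of $cI+\frac h2Z$ are the numbers $c+h\cos(\pi j/k)$, $0\le j<2k$, with $j$ even if the product of the signs is $+1$ and $j$ odd otherwise. Changing this product therefore changes the spectral sum by $|\Delta_kf(c,h)|$. The spectrum of a path does not depend on its signs.

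### 3.1 Previous works

Verbin and Yu [14] introduced short cycles as hard streaming instances, and Li and Woodruff [3] applied such instances to spectral sums. For one pass, the exponent $1-2/\ell$ below is that of the quantum lower bound for hidden hypermatching [16].

Our proof follows the outline of the classical multi-pass bound of Assadi and N [15]: a hybrid argument with spare paths, an XOR lemma, and pointer chasing. Their bound loses constant factors in the cycle length, and an exact threshold allows no such loss. We avoid it through the order in which edges arrive and through a lossless XOR lemma for quantum processes.

### 3.2 Quantum lower bound

**Theorem 4 (Quantum lower bound).** *Let $\ell\ge3$, $k=2r\ell$, $n\ge2k$ and $\epsilon<|\Delta_kf(c,h)|/(8k)$. Suppose that an $r$-pass quantum algorithm returns an $\epsilon$-estimate of $\mathrm{Tr}[f(A)]$ on positive streams with spectrum in $[c-h,c+h]$. Then it uses*
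$$s\ge\frac{\lfloor n/2k\rfloor^{1-2/\ell}}{108\,r^3}$$
*qubits, even if every update has at most two nonzero entries.*

*Proof.* Let $q=\lfloor n/2k\rfloor\ge n/(4k)$. We build a signed graph from $\ell$ independent pieces, which we call *valleys*.

*The valleys.* A valley has left layers $1,\dots,r$ and right layers $1,\dots,r$, each a copy of $[2q]$. It is specified by a uniform $x\in\{\pm1\}^{2q}$ and independent uniform permutations $\pi_1,\dots,\pi_{r-1}$ of $[2q]$.

- The edges of level $0$ join vertex $y$ of left layer $1$ to vertex $y$ of right layer $1$, with sign $x(y)$.
- The edges of level $j\ge1$ join vertex $y$ of layer $j+1$ to vertex $\pi_j(y)$ of layer $j$, on both sides, with sign $+1$.

A valley thus consists of $2q$ disjoint paths with $2r$ vertices each. Path $v$ joins the two copies of $v$ in layer $r$, and its sign is $z(v)=x(\pi_1\cdots\pi_{r-1}(v))$.

*The cycles.* In valley $i\in\mathbb Z_\ell$, choose distinct paths $v_{i,1},\dots,v_{i,q}$ uniformly at random. Fix $b\in\{\pm1\}^q$. For each $t\le q$ and each $i$, add a *closing edge* from the right end of $v_{i,t}$ to the left end of $v_{i+1,t}$. Its sign is $b_t\prod_{i'}z_{i'}(v_{i',t})$ for $i=0$, and $+1$ otherwise. This creates $q$ cycles of length $k$ with signs $b_1,\dots,b_q$. The other paths stay open, and leftover vertices are isolated.

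*The stream.* An edge $\{y,y'\}$ of sign $\varsigma$ is the update $\sqrt{h/2}\,(e_y+\varsigma e_{y'})$. Stream the valleys one after another, each in increasing order of level. Then stream the closing edges, and finally the update $\sqrt{c-h\deg(y)/2}\;e_y$ for each vertex $y$.

The resulting matrix is $cI+\frac h2Z$, where $Z$ is the signed adjacency matrix. Its spectral sums for $b=\mathbf 1$ and $b=-\mathbf 1$ are fixed numbers that differ by $q|\Delta_kf(c,h)|>2\epsilon n$. The algorithm therefore yields $w\in\{\pm1\}$ whose expectations in the two cases differ by at least $2/3$.

*Isolating one cycle.* Change the coordinates of $b$ one at a time. For some $t$, and some values of the other coordinates, a uniform $b_t$ gives $|\mathbb E[wb_t]|\ge1/(3q)$. Put $z_i=z_i(v_{i,t})$. The sign $b_t\prod_iz_i$ is uniform, and independent of the valleys and the chosen paths. By averaging, we can fix this sign, together with the vertices and edge signs of the other $q-1$ cycles, so that
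$$|\mathbb E[w\,z_1\cdots z_\ell]|\ge\frac1{3q}.\tag{3}$$
After this conditioning the valleys are still independent. Each layer has $N=q+1$ unfixed vertices. On these vertices the signs, the bijections between layers and the pointer $v_{i,t}$ are uniform and independent.

*Bounding the correlation.* View valley $i$ as a box that is called $r$ times. The $p$-th call takes the $s$-qubit memory, applies the operations of pass $p$ on this valley, and returns the memory. The first call also returns $v_{i,t}$. The rest of the stream is determined by these pointers and the fixed data. So the rest of the algorithm is a tester interacting with $\ell$ independent boxes.

A tester interacting with one box is a referee in the game $\mathcal G_r$ of Lemma B.1, in which player $j$ processes level $j$. Its correlation with $z_i$ is at most $\delta=6r^{3/2}\sqrt{s/q}$. By Lemma B.2, the left side of (3) is at most $\delta^\ell$. Hence $36r^3s/q\ge(3q)^{-2/\ell}$, which proves the theorem. ∎

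### 3.3 Classical lower bound

We use the following result of Ellis, Kindler, Lifshitz and Minzer [20, Theorem 1.2]. There is $c_1>0$ such that the following holds for all large $d$. Let $\mathcal A,\mathcal B,\mathcal C\subseteq SO(d)$ have Haar measure at least $\eta=\exp(-c_1d^{1/3})$. Then the product of independent uniform elements of $\mathcal A$ and $\mathcal B$ lies in $\mathcal C$ with probability $(1\pm0.01)\mu(\mathcal C)$. We apply this to the three-player matrix product problem of [12].

**Theorem 5 (Classical lower bound).** *Let $\epsilon<|\Delta_3f(c,h)|/8$. Suppose that a randomized algorithm with $r$ passes and $s$ bits returns an $\epsilon$-estimate of $\mathrm{Tr}[f(A)]$ on positive streams with spectrum in $[c-h,c+h]$. Then $rs=\Omega(n^{1/3})$.*

*Proof.* Let $d=2\lfloor n/6\rfloor$, which is at least $n/4$ for large $n$. For $b=\pm1$, draw $O_1,O_2,O_3\in SO(d)$ uniformly subject to $O_1O_2O_3=bI$.

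Take three blocks of $d$ coordinates, indexed cyclically. For each $y\in[d]$, player $i$ streams $\sqrt{h/2}$ times the vector that has $e_y$ in block $i$ and $O_i^Te_y$ in block $i+1$. Fixed updates then raise every diagonal entry to $c$. After an orthogonal change of basis in each block, $A=cI+\frac h2Z$, where $Z$ consists of $d$ triangles of sign $b$. The two spectral sums differ by $d|\Delta_3f(c,h)|>2\epsilon n$, so the players can determine $b$ with $3rs+1$ bits of communication.

Fix the coins. Each transcript corresponds to a product set $\mathcal A\times\mathcal B\times\mathcal C$. If one factor has measure below $\eta$, the transcript has probability at most $\eta$, because each $O_i$ is Haar distributed. Otherwise, product mixing applied to $\mathcal A,\mathcal B,b\,\mathcal C^{-1}$ shows that its probability is $(1\pm0.01)\mu(\mathcal A)\mu(\mathcal B)\mu(\mathcal C)$ for both values of $b$.

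The two transcript distributions are thus at total variation distance at most $0.01+2^{3rs+1}\eta$. For some choice of coins this distance is at least $1/3$. ∎

## 4 Applications

### 4.1 Arbitrary spectral sums

**Theorem 6 (Classification).** *Let $f$ be continuous on a closed interval $\mathcal I\subseteq[0,1]$ of positive length, and fix $r\ge1$. Consider $\epsilon$-estimates of $\mathrm{Tr}[f(A)]$ on positive streams with spectrum in $\mathcal I$.*

1. *If $f$ is a polynomial of degree less than $6r$, then $r$ passes and $O(\log n)$ qubits suffice for every fixed $\epsilon$. Otherwise, for some $\epsilon>0$, every $r$-pass algorithm needs $\Omega(n^{1/3})$ qubits.*
2. *If $f$ is a polynomial of degree at most $2$, then one pass and $O(\log n)$ bits suffice for every fixed $\epsilon$. Otherwise, for some $\epsilon>0$, the product of passes and space is $\Omega(n^{1/3})$ for every classical algorithm.*

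*Proof.* For the quantum upper bound, run Algorithm 1 for all monomials in parallel. Classically, $\mathrm{Tr}[A]$ needs only a counter, and $\mathrm{Tr}[A^2]$ is estimated by [5, Theorem 7.2].

The lower bounds follow from Theorem 4 with $\ell=3$ and from Theorem 5, once we show the following: if $\Delta_kf(c,h)=0$ whenever $[c-h,c+h]\subseteq\mathcal I$, then $f$ is a polynomial of degree less than $k$. We use
$$\sum_{j=0}^{2k-1}(-1)^j\cos\frac{\pi uj}{k}=\begin{cases}2k&u\equiv k\pmod{2k},\\0&\text{otherwise.}\end{cases}\tag{4}$$
For smooth $f$, Taylor's formula and (4) give $\Delta_kf(c,h)=k2^{2-k}h^kf^{(k)}(c)/k!+o(h^k)$, so $f^{(k)}=0$. For continuous $f$, the hypothesis is preserved by convolution with a smooth bump, on a slightly smaller interval. These convolutions are polynomials of degree less than $k$, and so is their limit $f$. ∎

By the Weierstrass theorem, every continuous $f$ can be handled at any fixed $\epsilon$ with $O(1)$ passes and $O(\log n)$ qubits. So the advantage is exponential for every $f$ that is not a polynomial of degree at most two, including the entropy function $-x\ln x$.

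### 4.2 Log-determinant and matrix inverse

**Corollary 7.** *Fix $\kappa>1$ and $r\ge1$, let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and consider positive streams with spectrum in $[1/\kappa,1]$. For $r$ passes and fixed $\epsilon$ we have:*

| | $O(\log n)$ qubits suffice if | $\Omega(n^{1/3})$ qubits are needed if |
|---|---|---|
| $\ln\det A$ | $\epsilon>\dfrac{\rho^{6r}}{3r(1-\rho)}$ | $\epsilon<\dfrac{\rho^{6r}}{12r}$ |
| $\mathrm{Tr}[A^{-1}]$ | $\epsilon>\dfrac{2\sqrt\kappa\,\rho^{6r}}{1-\rho}$ | $\epsilon<\dfrac{\sqrt\kappa\,\rho^{6r}}2$ |

*A classical algorithm for $\ln\det A$ with $\epsilon<\rho^3/2$ needs $rs=\Omega(n^{1/3})$.*

*Proof.* Take $[c-h,c+h]=[1/\kappa,1]$. Then $c+h\cos\phi=|1+\rho e^{i\phi}|^2/(1+\rho)^2$. For $u\ge1$, the coefficient $f_u$ of $\cos u\phi$ in $f(c+h\cos\phi)$ is therefore $-2(-\rho)^u/u$ for the logarithm and $2\sqrt\kappa(-\rho)^u$ for the inverse.

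Truncating at degree $6r-1$ and applying Theorem 3 gives the upper bounds. By (4), $\Delta_kf=2k(f_k+f_{3k}+\cdots)$. These coefficients share a sign, so $|\Delta_kf|\ge2k|f_k|$. Now apply Theorems 4 and 5. ∎

In both rows the two thresholds equal $\rho^{6r+o(r)}$, which gives the pass count in Section 1.1. For $\kappa=9$, one quantum pass achieves any $\epsilon>1/96$ for the log-determinant, while any $\epsilon<1/16$ is classically hard.

### 4.3 Schatten $p$-norm

**Corollary 8.** *Fix $p\ge1$ and $\kappa>1$. Let the rows of $X$ be streamed, with all $n$ singular values in $[1/\kappa,1]$. Then $\|X\|_p$ can be estimated to every fixed relative error with $r$ passes and $O(\log n)$ qubits if and only if $p$ is an even integer less than $12r$. With $O(1)$ passes and $O(\log n)$ classical bits, this is possible if and only if $p\in\{2,4\}$.*

*Proof.* Apply Theorem 6 to $A=X^TX$ and $f(x)=x^{p/2}$. Since $\kappa^{-p}n\le\|X\|_p^p\le n$, relative and normalized additive errors agree up to constant factors. ∎

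### 4.4 Estimating the number of $4$-cycles in a graph

Triangles are counted in [1] through a third moment. The fourth moment gives an exponential separation on ordinary edge streams.

**Corollary 9.** *Let the edges of a graph of constant maximum degree $D\ge2$ arrive in any order. For every fixed $\epsilon$, the number of $4$-cycles can be estimated within $\epsilon n$ in one pass with $O(\log n)$ qubits. For small constant $\epsilon$, a classical one-pass algorithm needs $\Omega(\sqrt n)$ bits.*

*Proof.* If $Z$ is the adjacency matrix and $K$ is the diagonal degree matrix, the count is $(\mathrm{Tr}[Z^4]-2\mathrm{Tr}[K^2]+\mathrm{Tr}[K])/8$. The edges give streams for $Z/D$ and $K/D$, so Theorem 3 applies.

The lower bound is the reduction of [14]. Alice holds $x\in\{0,1\}^N$. Bob holds $N/4$ disjoint pairs $\{i,j\}$ with bits $w_{ij}=x_i\oplus x_j\oplus b$. Finding $b$ takes $\Omega(\sqrt N)$ bits of one-way communication [6]. For $\beta\in\{0,1\}$, Alice joins $(i,0,\beta)$ to $(i,1,\beta\oplus x_i)$. Bob joins $(i,0,\beta)$ to $(j,0,\beta)$, and $(i,1,\beta)$ to $(j,1,\beta\oplus w_{ij})$. Each pair yields two $4$-cycles if $b=0$ and one $8$-cycle if $b=1$. ∎

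## 5 Conclusions and future works

Spectral sums admit an exponential quantum advantage that needs no QRAM, no oracle and no complexity assumption. The advantage is in space, since the algorithm still reads its whole input.

Three questions remain open. First, the space in Theorem 3 grows at least exponentially with $k$, and we do not know whether this is necessary at the optimal number of passes. Second, we have not shown that the exponents in Theorems 4 and 5 are tight. Third, our lower bound relies on a carefully chosen order, and the threshold may be quite different for random-order streams.

## Appendix A. Trace estimation subroutines

### A.1 The trace identity

The constant six enters the algorithm through the following lemma.

**Lemma A.1 (Four arcs).** *Every cyclic word of length $k<6r$ in the letters $\mathsf u,\mathsf d$ can be cut into four consecutive, possibly empty arcs such that arcs 1 and 3 each contain at most $r-1$ letters $\mathsf d$, and arcs 2 and 4 each contain at most $r-1$ letters $\mathsf u$.*

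*Proof.* Let the word have $n_u$ letters $\mathsf u$ and $n_d$ letters $\mathsf d$. By symmetry assume $n_d\le n_u$, so $n_d<3r$. If $n_d\le2r-2$, take arcs 2 and 4 to be empty. Otherwise let $e=n_d-2r+2\ge1$. We will place $e$ letters $\mathsf d$ in arcs 2 and 4.

Extend the word periodically and number its letters $\mathsf d$ consecutively as $\mathsf d_i$, $i\in\mathbb Z$. Let $\alpha(i)$ be the largest $a$ such that the stretch from $\mathsf d_i$ to $\mathsf d_{i+a-1}$ has at most $r-1$ letters $\mathsf u$. Define $\beta(i)$ in the same way for stretches ending at $\mathsf d_i$. Both functions have period $n_d$.

Mark every $r$-th letter $\mathsf u$. Over $r$ periods, the marks divide $rn_d$ letters $\mathsf d$ into $n_u$ possibly empty groups. On a group of size $g$, each of $\alpha$ and $\beta$ sums to at least $g(g+1)/2$. By convexity, each has mean at least $(rn_d/n_u+1)/2$. So some $i$ satisfies
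$$\alpha(i)+\beta(i-r)\ge rn_d/n_u+1.$$

We claim that $rn_d/n_u>n_d-2r$. This is clear if $n_d\le2r$. Otherwise it follows from $n_u<6r-n_d$ and
$$rn_d-(6r-n_d)(n_d-2r)=(3r-n_d)(4r-n_d)>0.$$
By integrality, $\alpha(i)+\beta(i-r)\ge e$.

Choose $0\le a\le\alpha(i)$ and $0\le a'\le\beta(i-r)$ with $a+a'=e$. Arc 1 is everything strictly between $\mathsf d_{i-r}$ and $\mathsf d_i$. Arc 2 runs from $\mathsf d_i$ to $\mathsf d_{i+a-1}$, and is empty if $a=0$. Arc 4 runs from $\mathsf d_{i-r-a'+1}$ to $\mathsf d_{i-r}$, and is empty if $a'=0$.

The union of these three arcs contains $n_d-r+1$ consecutive letters $\mathsf d$ and begins or ends with one of them, so it fits in one period. The rest of the period is arc 3, which contains $r-1$ letters $\mathsf d$. ∎

**Lemma A.2.** *For $1\le k<6r$, an identity of the form (1) holds, with terms and coefficients that depend only on $k$ and $r$.*

*Proof.* We have $\mathrm{Tr}[A^k]=\mathrm{Tr}[G^k]$. Write $\mathsf u=L$, $\mathsf d=L^T$ and $\mathsf g=G=\mathsf u+\mathsf d$. Expand $\mathsf g^k$ into $2^k$ words and cut each one by Lemma A.1.

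Call a word in $\mathsf u,\mathsf g$ with at most $r-1$ letters $\mathsf g$ a *$P$-word*. Define *$Q$-words* in $\mathsf d,\mathsf g$ in the same way. We rewrite in two steps.

1. Substitute $\mathsf d=\mathsf g-\mathsf u$ in arcs 1 and 3, and $\mathsf u=\mathsf g-\mathsf d$ in arcs 2 and 4. In every resulting term, the odd arcs are $P$-words and the even arcs are $Q$-words.
2. While an even arc begins or ends with $\mathsf d$, substitute $\mathsf g-\mathsf u$ for that letter. In the term with $\mathsf u$, move the letter into the adjacent odd arc.

Each position is substituted at most twice, so there are at most $8^k$ terms in all. The odd arcs remain $P$-words. Each even arc is now empty, or $\mathsf g$, or $\mathsf gQ\mathsf g$ for a $Q$-word $Q$, because step 2 creates letters $\mathsf g$ only at its ends.

A term with no $\mathsf g$ is $\pm\mathrm{Tr}[L^k]$. Every other term has the cyclic form
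$$(\mathsf gP_1)(\mathsf gQ_1)(\mathsf gP_2)(\mathsf gQ_2),$$
where some of the four blocks may be absent. This is immediate if both even arcs are nonempty. If not, the two odd arcs merge into a word with at most $2r-2$ letters $\mathsf g$. When both even arcs are empty, we first rotate one $\mathsf g$ to the front and set it aside. The merged word is then either a $P$-word, or splits at its $r$-th $\mathsf g$ into two $P$-words.

Finally, write each $\mathsf g$ as $BB^T$ and use cyclicity of the trace. For a $P$-word, $B^TPB$ is a product of at most $r$ ordered powers. For a $Q$-word, $B^TQB$ is the transpose of such a product. A factor $S_j$ accounts for $j$ letters, so the indices add up to $k$. ∎

### A.2 Ordered powers from one pass

We use Macaev's theorem [21, Chapter III]: for $p\ge2$, triangular truncation has norm at most $C_0p$ on the Schatten $p$-class, where $C_0\ge1$ is an absolute constant. The matrix $G$ has rank at most $n$ and norm at most $1$, and $L$ is the average of its strict and non-strict lower truncations. Hence
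$$|L|_p\le C_0p\qquad(p\ge2).\tag{5}$$

**Lemma A.3.** *Let $J>k\ge1$ and $M=12C_0J^3$. For $1\le j\le k$ we have $|S_j|_{3k}\le M^j$. Moreover, there is a finitely supported complex measure $\nu_j$ on $\mathbb R$, independent of the stream, with total variation $\|\nu_j\|\le M^j$ and*
$$\Big|\int U(\theta)\,d\nu_j(\theta)-S_j\Big|_{3/2}\le2^{-J}M^j.$$

*Proof.* For $j=1$ the first claim follows from $\|A\|\le1$. For $j\ge2$, (5) gives $|S_j|_{3k}\le|L|_{3k(j-1)}^{j-1}\le(3C_0k^2)^{j-1}\le M^j$.

We next write $U(\theta)$ in a form analogous to the WY representation [22]. Let $U_t=C_t(\theta)\cdots C_1(\theta)$, and let $Y$ have rows $y_t^T=b_t^TU_{t-1}/(1-i\theta L_{tt})$. Then $U_t=I+i\theta\sum_{t'\le t}b_{t'}y_{t'}^T$. Substituting this into the definition of $y_t$ gives
$$Y=B+i\theta LY,\qquad U(\theta)=I+i\theta B^TY.$$
Iterating the first equation yields
$$U(\theta)=I+\sum_{j=1}^{J-1}(i\theta)^jS_j+(i\theta)^JB^TL^{J-1}Y.\tag{6}$$

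By unitarity $\|y_t\|\le\|a_t\|$, and $\sum_t\|a_t\|^2\le n$, so $|Y|_2\le1$. Hölder's inequality and (5) give
$$|B^TL^{J-1}Y|_{3/2}\le|L^{J-1}|_6\,|Y|_2\le(6C_0J)^{J-1}.$$
For $|\theta|\le\theta_0=1/(12C_0J)$, the last term of (6) therefore has $|\cdot|_{3/2}$-norm at most $2^{-J}$.

Consider real polynomials of degree less than $J$, with the supremum norm on $[-\theta_0,\theta_0]$. By Markov's inequality for derivatives, the functional that extracts the coefficient of $\theta^j$ has norm at most $(J^2/\theta_0)^j=M^j$. By duality and Carathéodory's theorem, it is represented by a finitely supported measure on this interval with total variation at most $M^j$. Let $\nu_j$ be $i^{-j}$ times this measure, and integrate (6). ∎

## Appendix B. Useful claims for the quantum lower bound

### B.1 Pointer chasing

Fix $N$, $r$ and $s$. For $1\le j\le r$, the game $\mathcal G_j$ has a referee and players $P_0,\dots,P_{j-1}$.

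- Player $P_0$ holds a uniform $x\in\{\pm1\}^N$, and each other player $P_i$ holds a uniform permutation $\pi_i$ of $[N]$. The inputs are independent.
- There are $r$ rounds. In each one, messages travel from the referee through $P_0,\dots,P_{j-1}$ and back to the referee. Each player's message has at most $s$ qubits. Private memory is unrestricted.
- At the end of round $r-j+1$, the referee receives an independent uniform element $v$ of a fixed set $V\subseteq[N]$ with $|V|\ge N/2$.
- Finally the referee outputs $w\in\{\pm1\}$, trying to guess $z=x(\pi_1\cdots\pi_{j-1}(v))$.

**Lemma B.1.** *Every protocol for $\mathcal G_j$ satisfies $|\mathbb E[wz]|\le6j\sqrt{rs/N}$.*

*Proof.* We use round elimination in the style of [17]. Let $\gamma_j$ be the supremum of $|\mathbb E[wz]|$ over protocols and sets $V$, and put $\gamma_0=0$. It suffices to show that $\gamma_j\le\gamma_{j-1}+2\sqrt{8rs/N}$.

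Purify the protocol. Each player holds its input in uniform superposition and uses it only as a control, and all measurements are deferred. Let $P=P_{j-1}$ and call its input $g$. Let $E$ consist of all registers outside $P$'s possession just after it speaks in round $r-j+1$. Each message sent by $P$ increases the mutual information between $g$ and the outside by at most $2s$, and no other step increases it. Hence $I(g:E)\le2rs$, in natural units.

Order $V$ at random and choose $u$ uniformly from $\{1,\dots,\lceil|V|/2\rceil\}$. Let $S$ be the first $u-1$ elements and let $v$ be the $u$-th. Then $v$ is uniform in $V$, and we use it as the referee's pointer. By the chain rule,
$$\mathbb E_{S,v}\;I\big(g(v):E\,\big|\,g|_S\big)\le8rs/N.\tag{7}$$

Put $\zeta=(S,v,g|_S)$ and $y=g(v)$. Stop the protocol just before $P$ receives its message in round $r-j+2$, or before the final measurement if $j=1$. Since $E$ was defined, only an isometry on $E$, depending on $v$, has been applied. So (7) still holds.

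Let $\psi_\zeta$ and $\psi_{\zeta,y}$ be the global pure states at this moment, with $P$'s input restricted to be consistent with the subscript. Let $\varrho_\zeta$ and $\varrho_{\zeta,y}$ be their marginals outside $P$, so that $\varrho_\zeta=\mathbb E_y\varrho_{\zeta,y}$. The root fidelity $F$ and the relative entropy $D$ satisfy $2(1-F)\le-2\ln F\le D$. By Uhlmann's theorem and (7), there are unitaries $R_{\zeta,y}$ on $P$'s registers with
$$\mathbb E\,\|\psi_{\zeta,y}-R_{\zeta,y}\psi_\zeta\|^2\le\mathbb E\,D(\varrho_{\zeta,y}\|\varrho_\zeta)\le8rs/N.$$
Regard $z$ as a function of $y$ and the other players' inputs. Continuing from $R_{\zeta,y}\psi_\zeta$ instead of $\psi_{\zeta,y}$ then changes $\mathbb E[wz]$ by at most $2\sqrt{8rs/N}$. We bound the correlation in this modified experiment for each fixed $\zeta$.

If $j=1$, then $z=y$ is a uniform sign and $R_{\zeta,y}$ does not affect $w$. The correlation is zero.

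If $j\ge2$, then $y$ is uniform on $[N]\setminus g(S)$, a set of size at least $N/2$, and $z=x(\pi_1\cdots\pi_{j-2}(y))$. Merge $P$ and the referee into a new referee. It prepares $P$'s input consistently with $\zeta$ and runs the old protocol with pointer $v$. It receives $y$ at the end of round $r-j+2$, applies $R_{\zeta,y}$, and continues. This is a protocol for $\mathcal G_{j-1}$, so the correlation is at most $\gamma_{j-1}$ in absolute value. ∎

### B.2 A lossless XOR lemma

A *box* is a sequence of $r$ quantum channels that share a private memory. A *tester* calls them in order, using a memory of its own, and then outputs $w\in\{+1,-1,0\}$. All spaces are finite-dimensional. An output $0$ can be replaced by a random sign without changing any correlation.

We use two facts from the theory of quantum strategies [18].

1. A box is described by its Choi operator $K$. For given input and output spaces, these operators form a compact convex set $\mathcal K$ of PSD matrices. For every tester there are PSD matrices $T_\pm$ with $\Pr[w=\pm1]=\mathrm{Tr}[T_\pm K]$.
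2. Conversely, any PSD matrices $T_\pm$ with $\mathrm{Tr}[(T_++T_-)K]\le1$ for all $K\in\mathcal K$ arise from a tester.

**Lemma B.2.** *For $i=1,\dots,\ell$, let $(K_i,z_i)$ be independent random pairs consisting of a box and a sign. Suppose that every tester for box $i$ alone has $|\mathbb E[wz_i]|\le\delta$. Then every tester that calls all $\ell$ boxes, in any fixed interleaved order, has $|\mathbb E[wz_1\cdots z_\ell]|\le\delta^\ell$.*

*Proof.* The first step is the dual description of the strategy norm (compare [19]). Let $H_i=\mathbb E[z_iK_i]$. After rescaling, fact 2 and the hypothesis give
$$\mathrm{Tr}[(T_+-T_-)H_i]\le\delta\max_{K\in\mathcal K}\mathrm{Tr}[(T_++T_-)K]$$
for all PSD $T_\pm$. Apply the minimax theorem over $\mathcal K$ and the pairs with $\mathrm{Tr}[T_++T_-]=1$. It yields a single $K_i^*\in\mathcal K$ that works for all pairs, which means
$$-\delta K_i^*\preceq H_i\preceq\delta K_i^*.$$

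The matrices $H_i^\pm=(\delta K_i^*\pm H_i)/2$ are PSD, with difference $H_i$ and sum $\delta K_i^*$. Expanding the tensor products shows that
$$\pm\bigotimes_iH_i\preceq\delta^\ell\bigotimes_iK_i^*.$$
Interleaving separate boxes gives a box whose Choi operator is their tensor product. So, by independence, a tester $T_\pm$ for the interleaved boxes satisfies
$$|\mathbb E[wz_1\cdots z_\ell]|=\Big|\mathrm{Tr}\Big[(T_+-T_-)\bigotimes_iH_i\Big]\Big|\le\delta^\ell\,\mathrm{Tr}\Big[(T_++T_-)\bigotimes_iK_i^*\Big]\le\delta^\ell.\qquad∎$$
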